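\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}

\title{Multi-Player Bandits Robust to Unlimited Adversarial Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-player bandits, $N$ cooperating players (defenders) share $K>N$ arms and lose their rewards when they collide. Known guarantees against arbitrary malicious players (attackers) become vacuous when attacks persist. We determine what can be achieved against adaptive attackers who may attack in every round. Suppose that the defenders share no randomness and can recognize collisions with one another. Against computationally unbounded attackers who see all past pulls, the largest achievable fraction of the reward of the best $N$ arms is exactly $\frac{N+1}{2N}$, and we attain it with additive error $\tilde O(\sqrt T)$. Against polynomial-size attackers, regret $O(\sqrt T)$ is achievable if and only if cryptography is possible. It is equivalent to the existence of one-way functions when the attackers see only their own collisions, and to the existence of key agreement when they see who pulled which arm. With a short shared key, one-way functions are necessary and sufficient, even if the defenders sense no collisions and do not know $N$.
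\end{abstract}

\section{Introduction}

Multi-Player Multi-Armed Bandits (MP-MAB) model devices that must learn to share resources without a controller. The standard example is cognitive radio. Arms are channels, rewards measure transmission quality, and devices that choose the same channel get nothing. Channels are open to anyone, so the cooperating players (defenders) may face malicious players (attackers) who collide with them on purpose.

\citet{mahesh} asked for algorithms that work whatever strategy the attackers follow. They obtained regret $\tilde O(C)$ under $C$ adversarial collisions. This protects against attackers who must remain stealthy, but says nothing about a jammer that never switches off. Such a jammer destroys some reward whatever the defenders do. The natural goal is then to compete with the best $N$ arms on the rewards that the attack leaves.

A central controller achieves this goal with regret $O(\sqrt T)$, by drawing a fresh random set of arms in each round. Decentralized defenders face a conflict. They must be predictable to one another in order to avoid collisions, and unpredictable to the attackers in order to avoid being jammed. \citet{blps} showed that this conflict forces linear regret against an adaptive adversary, and the positive results for adversarial rewards accordingly assume an oblivious one \citep{survey,gan}.

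Two questions remain. How much reward does the conflict cost? Does the cost persist when the attackers have limited computation? Table~\ref{tab} gives our answers.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Attackers & Collision sensing & Shared key & Result & Reference\\
\midrule
Unbounded, identifying & Distinguishable & None & Optimal ratio $\frac{N+1}{2N}$ & Prop.~\ref{p:ratio}, Thm.~\ref{t:split}\\
Unbounded, anonymous & Any & $o(T)$ bits & Regret $\Omega(T)$ & Prop.~\ref{p:single}\\
Efficient, anonymous & Distinguishable & None & $O(\sqrt T)$ iff one-way functions & Thm.~\ref{t:main}(a)\\
Efficient, identifying & Distinguishable & None & $O(\sqrt T)$ iff key agreement & Thm.~\ref{t:main}(b)\\
Efficient, either kind & Any, or none & $o(T)$ bits & $O(\sqrt T)$ iff one-way functions & Thm.~\ref{t:main}(c)\\
\bottomrule
\end{tabular}
\caption{Results for every $K>N\ge2$, with no limit on the number of attacks. Anonymous attackers see at most how many defenders pulled each arm. Identifying attackers also see which ones.}
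\label{tab}
\end{table}

\subsection{Related work}

The guarantees of \citet{mahesh}, \citet{shishen} and \citet{magesh} are sublinear only when the amount or duration of the attack is limited. For oblivious adversarial rewards, \citet{blps} obtained regret $\tilde O(\sqrt T)$ for two players with collision information. \citet{gan} obtained $\tilde O(N^{3/2}\sqrt{KT})$ for all $N$, without collision information or shared randomness. For adaptive adversaries, the closest result is the lower bound $T/32$ of \citet{blps}. It concerns two players without shared randomness, three arms, and an adversary who knows each player's mixed strategy.

Several of our ideas have precedents in repeated games. \citet{gt} use entropy to account for the secret correlation of a team. \citet{gossner} and \citet{hps} use public-key cryptography to create such correlation. \citet{hnu} show that, without one-way functions, a player with sublinear total randomness can be exploited by a non-negligible amount. Our defenders have unlimited private randomness and can communicate secretly through collisions, and our attacks must gain more than any constant times $\sqrt T$. \citet{hnoss} prove that computationally correlated two-party protocols yield key agreement for infinitely many security parameters. Our reduction is in the same spirit. It is direct, and it yields key agreement for all large parameters.

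\subsection{Contributions}

\begin{itemize}
\item We find the exact price of decentralization against unbounded adaptive attackers. No algorithm guarantees more than a fraction $\frac{N+1}{2N}$ of the optimal reward, and our algorithm \textsc{split} guarantees this fraction up to $O(\sqrt{T\log T})$. Both statements are unconditional.
\item We show that one unbounded attacker, who observes only her own collision indicator, already forces linear regret. This holds even if the defenders share $o(T)$ secret bits.
\item We give the algorithms \textsc{keyhop} and \textsc{keyhop2}, which have regret $O(\sqrt T)$ against all efficient adaptive attackers under standard cryptographic assumptions. They need no ranks and no knowledge of $N$ or of the gaps. \textsc{keyhop} needs no collision sensing.
\item We prove that these assumptions are necessary. Any efficient algorithm with the same guarantee yields a one-way function or a key-agreement protocol, according to what the attackers observe.
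\end{itemize}

The remaining sections state the results and explain the arguments. Full proofs are in Appendix~\ref{app}.

\section{Preliminaries}

There are $K$ arms and $N$ defenders, with $2\le N<K$. The defenders know $K$ and the horizon $T\ge2$, and they have a common clock. We call the attackers and the reward process together the \emph{environment}. In round $t$ the environment chooses a set of attacked arms and a vector $r_t\in[0,1]^K$ that vanishes on this set. At the same time, defender $j$ pulls an arm $\pi^j(t)$. She receives $r_t(\pi^j(t))$ if no other defender pulls that arm, and $0$ otherwise.

In the model of \citet{mahesh}, $r_t(k)$ is an i.i.d.\ reward whenever $k$ is not attacked. Our algorithms allow any adaptive choice of $r_t$. Let $G_T$ be the total reward of the defenders, write $r(S)=\sum_{k\in S}r(k)$, and define
\[
\OPT_T=\max_{|S|=N}\sum_{t=1}^T r_t(S),\qquad R_T=\OPT_T-G_T .
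\]
With i.i.d.\ rewards and $M$ attackers, $\E\,\OPT_T/T$ is at least the value of the zero-sum game between the attackers and a controller who knows the means. Worst-case regret of order $\sqrt T$ is unavoidable even for a controller facing no attack.

\emph{Feedback.} Each defender sees her own reward. Let $\eta^D$ indicate that another defender pulled her arm, and let $\eta^A$ indicate that it was attacked. Under \emph{distinguishable} sensing she also sees both bits. Under \emph{non-distinguishable} sensing she sees $\eta^D\vee\eta^A$. Under \emph{no sensing} she sees neither. Our algorithms never use $\eta^A$, so the results for distinguishable sensing also hold in the collision-information model of \citet{blps}.

\emph{Keys and views.} The defenders have independent private coins. They may also share a uniformly random \emph{key} of $\kappa$ bits, and an algorithm is \emph{keyless} if $\kappa=0$. The environment knows the algorithm, but not the coins or the key. After each round, an \emph{anonymous} environment sees the number of defenders on each arm. This class includes any coalition of the attackers of \citet{mahesh}. An \emph{identifying} environment sees every $\pi^j(t)$. This is the usual adaptive adversary.

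\emph{Efficiency.} We fix $K$ and $N$ and use $T$ as the security parameter. An algorithm or protocol is \emph{efficient} if it runs in probabilistic time $\mathrm{poly}(T)$. An environment, or any other adversary, is efficient if it is a family of randomized circuits of size $\mathrm{poly}(T)$. In computational statements rewards have $\mathrm{poly}(T)$ bits. We ignore the exponentially small errors of finite-precision arithmetic and sampling.

A \emph{one-way function} is an efficiently computable function that efficient adversaries invert with only negligible probability. \emph{Key agreement} is an efficient two-party protocol whose two output bits agree except with negligible probability, and in which no efficient adversary predicts the output from the transcript with non-negligible advantage over $1/2$. We use three standard facts.
\begin{itemize}
\item[(F1)] Key agreement implies one-way functions \citep{il}. One-way functions imply pseudorandom generators of every polynomial stretch \citep{hill}.
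\item[(F2)] Suppose that one-way functions do not exist, and let $(X,Y)$ be samplable in time $\mathrm{poly}(T)$. For every constant $d$ there is an efficient adversary $A$ such that $(A(Y),Y)$ is within total variation distance $T^{-d}$ of $(X,Y)$ for infinitely many $T$ \citep{il}.
\item[(F3)] Let $\delta\ge1/\mathrm{poly}(T)$. Suppose that every efficient predictor of a bit $X$ from $Y$ errs with probability at least $\delta$ for all large $T$. Then efficient predictors of the XOR of $m\le\mathrm{poly}(T)$ independent copies have advantage at most $(1-\delta)^m$ plus a negligible term. This is Yao's XOR lemma \citep{gnw}.
\end{itemize}

Finally, let $\cP=\{x\in[0,1]^K:\sum_kx_k=N\}$. Every $x\in\cP$ is an efficiently computable mixture of at most $K$ indicators of $N$-sets \citep{madow}. We write
\[
n=N+1,\qquad \alpha=\frac{N+1}{2N},\qquad \theta=\frac N{N+1},\qquad\text{so that }2\alpha\theta=1 .
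\]

\section{Limits of All Algorithms}

All our attacks use the \emph{flat instance}. Each arm in $[n]$ is \emph{good} and pays $1$ unless attacked, and the other arms pay $0$. The attacks work even if the defenders know the instance, know $N$, have distinct ranks and have distinguishable sensing.

\emph{Attack by $N$ identifying attackers:} Given the past pulls, keyless defenders act independently. Independent defenders cannot cover each of $N+1$ arms with probability above $1/2$. The attackers leave open only the arm that is least likely to be covered.

\begin{proposition}\label{p:ratio}
For every algorithm with a $\kappa$-bit key, there are $N$ identifying attackers against whom $\OPT_T\ge\theta T$ and $\E G_T\le T/2+\sqrt{\kappa T}$. In particular, if $\kappa=o(T)$ then $\E G_T\le(\alpha+o(1))\,\E\,\OPT_T$.
\end{proposition}

\emph{Attack by one ordinary player:} An attacker who sees only her own collisions misses most of the game, and the defenders can create new secrets behind her back. However, creating secrets costs reward, and using them reveals them to her at a constant rate.

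\begin{proposition}\label{p:single}
There is $c=c(K)>0$ such that, for every algorithm with $\kappa\le cT$, a single attacker who observes only her own collision indicator can force $\E R_T\ge cT$.
\end{proposition}

If $\mathrm{NP}\subseteq\mathrm{P/poly}$, both attacks can be run efficiently against efficient algorithms, up to an $o(T)$ change in the bounds. Doing better against efficient attackers therefore requires a hardness assumption.

\section{The SPLIT Algorithm}\label{s:split}

This section considers distinguishable sensing without a key, and attains the ratio of Proposition~\ref{p:ratio}.

\subsection{Description of \textsc{split}}

The defenders divide the arms among themselves, and each randomizes privately within her own part. They aim to pull every arm $k$ with probability at least $\alpha x_k$, where $x$ is the current choice of a virtual centralized learner. Changing the partition costs communication, so one partition must remain valid for about $\sqrt T$ rounds. The ratio $\alpha$ leaves no slack when $x$ equals $\theta$ on $N+1$ arms. We handle this case by giving the learner's regularizer a kink at $\theta$.

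\textbf{Initialization.} The defenders run Musical Chairs \citep{mc} for $\lceil K\ln(KT)\rceil$ rounds. Each pulls uniform arms until she first sees $\eta^D=0$, and then stays on that arm. Except with probability $1/T$, they end on distinct arms. Next, for each ordered pair of distinct arms $(k,l)$, the occupant of $k$ visits $l$ while the others stay in place. Everyone thus learns the occupied set, which determines $N$ and the ranks. From now on, bits are sent by collisions as in \citet{sic}. The receiver pulls arm $1$, the sender pulls arm $1$ or $2$, and the others pull arm $3$. The receiver reads $\eta^D$, which the attackers cannot alter.

\textbf{Virtual learner.} Each arm has an integer counter $o_k$, initially $0$. Let $\gamma=(T\ln T)^{-1/2}$ and $z=\gamma o$, and define
\[
\psi(x)=\sum_k\Big(\tfrac12x_k^2+(x_k-\theta)^+\Big),\qquad x(z)=\arg\max_{x\in\cP}\ \langle z,x\rangle-\psi(x).
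\]
For some Lagrange multiplier $\tau$ we have $x_k(z)=\varphi(z_k-\tau)$. Here $\varphi(u)$ equals $0$ for $u\le0$, $u$ on $[0,\theta]$, $\theta$ on $[\theta,\theta+1]$, $u-1$ on $[\theta+1,2]$, and $1$ for $u\ge2$. The defenders repeat the following three phases.

\textbf{Partition.} Sort the arms by decreasing $z_k$, breaking ties by index. Defender $j$ receives the $j$-th arm, and defender $N$ also receives the $(N+1)$-th. Each later arm goes to the first defender whose current load $\sum_kx_k(z)$, summed over her arms, is smallest. This is the scheduling rule of \citet{graham}.

\textbf{Play.} This phase lasts $B=\lceil1/(12N^2K\gamma)\rceil$ rounds. Let $\xi=1/(24NK)$. A defender with a single arm $k$ pulls it, and we put $p_k=1$. Any other defender $j$ pulls arm $k$ of her part with probability
\[
p_k=\max\{\alpha\varphi(z_k-\tau_j),\ \xi\},
\]
where $\tau_j$ is the smallest number for which these probabilities sum to at most $1$. They then sum to exactly $1$, since $K\xi<1<2\alpha$. After receiving $r_t(k)$, a defender increments $o_k$ with probability $\xi r_t(k)/p_k$. These steps use only the counters of her own part.

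\textbf{Communication.} Each defender sends her counters to all the others, in $O(NK\log T)$ rounds in total.

\subsection{Analysis of the \textsc{split} Algorithm}

\begin{theorem}\label{t:split}
Against every identifying environment, whatever its computational power, \textsc{split} satisfies
\[
\E G_T\ \ge\ \frac{N+1}{2N}\,\E\,\OPT_T-O\big(N^4K^2\sqrt{T\log T}\big).
\]
\end{theorem}

During a play phase nobody knows the whole vector $z$. The main step shows that the local choices nevertheless dominate the virtual learner.

\begin{lemma}\label{l:dominate}
In every play round, $p_k\ge\alpha x_k(z)$ for all arms $k$, where $z$ is the current vector.
\end{lemma}

The theorem follows by bounding the regret of the virtual learner and the time spent communicating.

\section{The KEYHOP Algorithm}

We now turn to efficient environments. In this section the defenders share a short key and sense no collisions. They all run the same program.

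\subsection{Description of \textsc{keyhop}}

One defender, the leader, runs a centralized learner with marginals $x_t\in\cP$. The others, the followers, know only a coarse approximation $y$ of $x_t$, called the \emph{menu}. They hop pseudorandomly according to $y$, and the leader corrects the difference by her own choice of arm.

The use of one quickly adapting player comes from \citet{blps}. As in \citet{gan}, positive rewards serve as certificates for identification, confirmation and release, and delays are charged only to rounds in which reward is available. In those works the other players stay on fixed arms for long periods, which an adaptive attacker would exploit.

The parameters, used only once $N$ has been learned, are
\[
m=4NK,\quad L=K\lceil\log_2(m+1)\rceil,\quad \gamma=(N^3K^3T\ln K)^{-1/2},\quad B=\lceil1/(2Nm\gamma)\rceil .
\]
A menu is a point of $\cP$ whose coordinates are multiples of $1/m$, so it is described by $L$ bits. We say that $x\in\cP$ is \emph{within reach} of $y$ if, for all $k$,
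\[
x_k\ge\big(1-\tfrac1{2N}\big)y_k\qquad\text{and}\qquad1-x_k\ge\big(1-\tfrac1{2N}\big)(1-y_k).
\]

\textbf{Tests.} A pseudorandom generator expands the key into a shared string, with a separate portion for each round. This portion specifies a \emph{test} with the following independent components:
\begin{itemize}
\item a uniform kind among \emph{census}, \emph{data}, \emph{ack} and \emph{go}, and a uniform arm $k$;
\item a set $Q\subseteq[T^2]$ that contains each element independently with probability $1/K$;
\item a uniform follower $j$, position $i\in[L]$ and bit $b$, read only by defenders who know $N$.
\end{itemize}
Each defender is in \emph{test mode} or \emph{play mode}, and starts in test mode. A defender in test mode pulls $k$ when a rule below says so, and otherwise pulls $k+1 \pmod K$. She \emph{succeeds} if she pulls $k$ and receives a positive reward. Success proves that no other defender pulled $k$.

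\textbf{Census.} Each defender draws a private uniform identifier in $[T^2]$ and keeps a list of candidates, initially $[T^2]$. In a census test, the defenders with identifiers in $Q$ pull $k$. One who succeeds deletes all other members of $Q$ from her list. After $\Lambda=\lceil K\ln(KT^3)\rceil$ such successes she freezes her list, and reads $N$ and her rank from it. Until then she pulls $k$ in every test of the other three kinds. The defender of rank $1$ is the leader.

\textbf{Handshake.} Time is cut into epochs of $B$ rounds. At the start of each epoch everyone returns to test mode and forgets the previous handshake. The leader computes a menu for her current $x_t$ by Lemma~\ref{l:menu}. The tests then work as follows.
\begin{itemize}
\item \emph{Data.} Follower $j$ pulls $k$. The leader pulls $k$ unless bit $i$ of the menu is $b$. If $j$ succeeds and does not yet know bit $i$, she records it as $b$.
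\item \emph{Ack.} The leader pulls $k$. Follower $j$ pulls $k$ unless she knows the whole menu. If the leader succeeds, she marks $j$. She enters play mode when all followers are marked.
\item \emph{Go.} The leader and follower $j$ pull $k$. If $j$ succeeds, she enters play mode.
\end{itemize}
These rules apply only to defenders who are in test mode.

\textbf{Play.} Independently of the test, the shared string selects an $N$-set $S$ with marginals $y$ and a uniform ordering $(s_1,\dots,s_N)$ of it. A follower $j$ in play mode pulls $s_j$. The leader, in play mode, privately draws an $N$-set $S'$ with marginals
\[
q_t=Nx_t-(N-1)y .
\]
She pulls $s_1$ if $s_1\in S'$, and otherwise a uniform element of $S'\setminus S$.

\textbf{Learning.} In play mode, after pulling $A_t$ and receiving reward $r$, the leader forms the implicit-exploration estimate \citep{neu}
\[
\hat\ell_t(k)=\frac{(1-r)\,\one\{A_t=k\}}{p_t(k)+\gamma},\qquad p_t=q_t/N .
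\]
In other rounds $\hat\ell_t=0$. The vector $x_t$ consists of the marginals of the distribution on $N$-sets $S$ with weights $\exp(-\gamma\sum_{s<t}\hat\ell_s(S))$.

\subsection{Analysis of the \textsc{keyhop} Algorithm}

\begin{theorem}\label{t:keyhop}
Assume that one-way functions exist, and fix $\beta\in(0,1)$. Let the defenders run \textsc{keyhop} with a key of $\lceil T^\beta\rceil$ bits and no sensing. For every efficient identifying environment and all large $T$,
\[
\E R_T=O\big(N^{5/2}(K\log K)^{3/2}\sqrt T\big),
\]
where the implied constant is absolute.
\end{theorem}

We analyze the algorithm with a truly random shared string and then appeal to the generator. The first two lemmas show that one menu, whose length does not depend on $T$, lets the defenders realize every nearby $x$ exactly.

\begin{lemma}\label{l:menu}
For every $x\in\cP$ one can efficiently find a menu $y$ such that every $x'\in\cP$ with $\|x'-x\|_\infty\le1/m$ is within reach of $y$.
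\end{lemma}

\begin{lemma}\label{l:swap}
Let $x_t$ be within reach of $y$. Then $q_t\in\cP$, and the leader's arm in play mode has law $p_t\ge x_t/(2N)$. The $N$ play-mode arms are distinct, and they include arm $k$ with probability $x_t(k)$. For each follower $j$ and arm $k$, with probability at least $1/N$ no defender other than $j$ has play-mode arm $k$.
\end{lemma}

Call round $t$ \emph{live} if $r_t\ne0$. The environment can stall the tests indefinitely, but only through rounds that are not live, and these cause no regret.

\begin{lemma}\label{l:live}
With probability at least $1-N^2/T^2-1/T$, the identifiers are distinct and nobody freezes a wrong list. In the run where these failures are corrected, all recorded bits are right. In that run, the expected number of live rounds with some defender in test mode is $O(NK^3\log(KT))$ during the census, and $O(NK^2\log^2K)$ per epoch afterwards.
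\end{lemma}

The last lemma controls the learner.

\begin{lemma}\label{l:learn}
Suppose that in each updating round a vector $\tilde r_t\in[0,1]^K$ is chosen adaptively. Suppose that $A_t$ is then drawn from $p_t\ge x_t/(2N)$ and the leader receives $\tilde r_t(A_t)$. Then $\|x_{t+1}-x_t\|_\infty\le2N\gamma$ and, summing over updating rounds,
\[
\E\max_{|S|=N}\sum_t\big(\tilde r_t(S)-\langle\tilde r_t,x_t\rangle\big)\le\frac{2N\ln K}\gamma+3\gamma NKT .
\]
\end{lemma}

\section{The KEYHOP2 Algorithm}

With distinguishable sensing, the defenders can create their own key. \textsc{keyhop2} begins with the initialization of Section~\ref{s:split}. The leader then draws a key of $\lambda=\lceil T^\beta\rceil$ bits and delivers it to each follower in one of two ways. The constant $\beta>0$ is small enough that delivery takes $o(\sqrt T)$ rounds. The defenders run \textsc{keyhop} for the remaining rounds.

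\textbf{Delivery against anonymous environments.} We use the idea of \citet{as}. The leader and the follower each pull a uniform arm of $\{1,2\}$, while the others pull arm $3$. If the two do not collide, both know the leader's arm. They repeat this $4\lambda$ times. The first $\lambda$ bits obtained serve as a one-time pad for sending the key.

\textbf{Delivery against identifying environments.} The pair obtains the pad from $\lambda$ independent runs of a key-agreement protocol with security parameter $\lambda$. All messages are sent by collisions.

\subsection{Analysis of the \textsc{keyhop2} Algorithm}

\begin{theorem}\label{t:keyhop2}
Under distinguishable sensing and with no shared key, \textsc{keyhop2} satisfies the bound of Theorem~\ref{t:keyhop}
\begin{itemize}
\item[(a)] against every efficient anonymous environment, if one-way functions exist;
\item[(b)] against every efficient identifying environment, if key agreement exists.
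\end{itemize}
\end{theorem}

\section{Lower Bounds}\label{s:lower}

We now show that the assumptions of Theorems~\ref{t:keyhop} and~\ref{t:keyhop2} cannot be weakened.

\begin{theorem}\label{t:lower}
Fix an efficient algorithm with distinguishable sensing. In each of the following cases, a single efficient attacker on the flat instance forces $\E R_T\ge c\sqrt{T\log T}$ for infinitely many $T$, where $c=c(K)>0$.
\begin{itemize}
\item[(a)] One-way functions do not exist and $\kappa=o(T)$. The attacker sees only her own collision indicator.
\item[(b)] Key agreement does not exist and $\kappa=0$. The attacker is identifying.
\end{itemize}
\end{theorem}

The difficulty is a circularity. The absence of cryptography gives a predictor for an interaction that has been fixed in advance. Attacking with that predictor changes the interaction, because the defenders react. We therefore build the predictor for a uniformly random attacker, and use it so sparingly that it remains accurate.

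Call a round \emph{clean} if the defenders pull $N$ distinct good arms, and \emph{wasteful} otherwise. In a clean round exactly one good arm $V_t$ is vacant. In a wasteful round put $V_t=1$. A \emph{guesser} computes an arm $g_t\in[n]$ from the attacker's view and fresh coins. It \emph{scores} in round $t$ if the round is wasteful or $g_t=V_t$.

In the \emph{$\varepsilon$-attack}, the attacker's arm $J_t$ is uniform on $[n]\setminus\{g_t\}$ with probability $\varepsilon$, and uniform on $[n]$ otherwise. Write $\Prob_\varepsilon$ for the law of the whole interaction, including the coins of the guesser and of the defenders.

\begin{lemma}\label{l:tilt}
Let $s$ and $w$ be the expected numbers of scores and of wasteful rounds under $\Prob_\varepsilon$. Then
\begin{equation}\label{e:score}
\E_\varepsilon R_T\ge\frac\varepsilon N\Big(s-\frac Tn\Big)+\frac{(1-\varepsilon)w}n .
\end{equation}
Moreover, every event $\mathcal E$ satisfies
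\begin{equation}\label{e:change}
\Prob_\varepsilon(\mathcal E)\le e^{\varepsilon^2T/4}\sqrt{\Prob_0(\mathcal E)} .
\end{equation}
\end{lemma}

Consider an attacker who sees only her own collisions. The \emph{posterior guesser} draws $g_t$ from the conditional law of $V_t$ given her past arms and collision indicators.

\begin{lemma}\label{l:entropy}
There is $c=c(K)>0$ such that, if $\kappa\le cT$ and $0<\varepsilon\le1/2$, the $\varepsilon$-attack with the posterior guesser gives $\E_\varepsilon R_T\ge c\varepsilon T$.
\end{lemma}

Without one-way functions this guesser can be imitated efficiently, which gives part (a). For part (b), one-way functions may exist and posterior sampling may be hard. We instead predict which defender would be on each arm if the arm were occupied.

\begin{lemma}\label{l:labels}
Suppose that key agreement does not exist. Consider an efficient keyless algorithm with $w=O(T^{2/3})$ under $\Prob_0$. There is an efficient adversary that computes a labelling $h_t:[n]\to[N]$ from the pulls before round $t$, with the following property for infinitely many $T$. Under $\Prob_0$, the expected number of clean rounds in which $h_t(\pi^j(t))\ne j$ for some $j$ is at most $n^4T^{11/12}$.
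\end{lemma}

Correct labels narrow the vacant arm down to two candidates, so the guesser scores with probability $1/2>1/n$.

Call an algorithm \emph{robust} against a class of environments if it is efficient and has $\E R_T=O(\sqrt T)$ against every efficient environment in the class. Theorems~\ref{t:keyhop}, \ref{t:keyhop2} and~\ref{t:lower} together give the characterization.

\begin{theorem}\label{t:main}
Fix any $K>N\ge2$.
\begin{itemize}
\item[(a)] Under distinguishable sensing, a keyless algorithm robust against anonymous environments exists if and only if one-way functions exist.
\item[(b)] Under distinguishable sensing, a keyless algorithm robust against identifying environments exists if and only if key agreement exists.
\item[(c)] Under each of the three feedback models and for either class of environments, a robust algorithm with a key of $o(T)$ bits exists if and only if one-way functions exist.
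\end{itemize}
Each equivalence remains true if the environment is restricted to i.i.d.\ rewards and one attacker. In (a) and (c) she may be further restricted to her own collision indicator.
\end{theorem}

\section{Discussion}

Against persistent attackers who see all past pulls, decentralization costs exactly a fraction $\frac{N-1}{2N}$ of the optimal reward in the worst case. Against efficient attackers this cost can be removed, and the centralized rate $\sqrt T$ is attainable precisely when the corresponding cryptographic primitive exists. These guarantees do not depend on the gaps or on the amount of attack. They complement the bounds of \citet{mahesh}, which are smaller when attacks are rare and the gap is large.

Three questions remain open. First, Theorem~\ref{t:lower} derives cryptography from regret $o(\sqrt{T\log T})$. From regret $o(T)$ we derive only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Closing this gap is related to the strong exploitation question of \citet{hnu}. Second, we have no algorithm for keyless defenders under non-distinguishable sensing, where attackers can impersonate defenders during key delivery. Third, we have not optimized the dependence on $N$ and $K$.

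\appendix
\section{Proofs}\label{app}

Entropy $H$ and mutual information $I$ are measured in nats, so the key has entropy at most $\kappa$.

\subsection{Proofs for the unbounded attacks}

\begin{proof}[Proof of Proposition~\ref{p:ratio}]
Let $\cF_t$ record all pulls before round $t$, including those of the attackers. Say that an arm is \emph{covered} if exactly one defender pulls it. The attackers find a good arm that is least likely to be covered given $\cF_t$, and they attack the other $N$ good arms. The $n$ good arms then pay $T$ in total, so $\OPT_T\ge NT/n$.

The record $\cF_t$ determines all past feedback. Given the key, consistency with $\cF_t$ is therefore a separate condition on the coins of each defender. Hence the pulls in round $t$ are independent given $\cF_t$ and the key. Call their laws $p_1,\dots,p_N$. Each $p_j$ exceeds $1/2$ on at most one arm, so some good arm $k$ has $p_j(k)\le1/2$ for all $j$. The probability that $k$ is covered is at most the probability that an odd number of defenders pull it, which is
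\[
\tfrac12\Big(1-\prod_j\big(1-2p_j(k)\big)\Big)\le\tfrac12 .
\]

Let $d_t$ be the total variation distance between the law of $\pi(t)=(\pi^j(t))_j$ given $\cF_t$ and its law given $\cF_t$ and the key. Given $\cF_t$ alone, the open arm is covered with probability at most $1/2+d_t$, and this holds for every possible value of the key. By Pinsker's inequality and the chain rule,
\[
2\sum_t\E d_t^2\le\sum_tI(\text{key};\pi(t)\mid\cF_t)\le\kappa .
\]
The Cauchy--Schwarz inequality gives $\E G_T\le T/2+\sqrt{\kappa T}$.
\end{proof}

Proposition~\ref{p:single} is Lemma~\ref{l:entropy} with $\varepsilon=1/2$. That lemma is proved in Appendix~\ref{a:lower}.

In both attacks, the attackers' moves depend only on their view and their own coins. Given that view, the key and coins of an efficient algorithm are thus uniform among the strings consistent with it. Such strings can be sampled in polynomial time with an NP oracle \citep{bgp}. One sample implements the posterior guesser, and $\mathrm{poly}(T)$ samples estimate the covering probabilities to within $1/T$ with overwhelming probability. This proves the claim about $\mathrm{NP}\subseteq\mathrm{P/poly}$.

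\subsection{Analysis of \textsc{split}}

Let $\Phi(z)=\max_{x\in\cP}\langle z,x\rangle-\psi(x)$. Since $\psi$ is $1$-strongly convex, $x(z)=\nabla\Phi(z)$ is $1$-Lipschitz in the Euclidean norm. Also $0\le\psi\le N$ on $\cP$.

\begin{proof}[Proof of Lemma~\ref{l:dominate}]
The claim is trivial for a part with one arm. Let $U$ be a larger part, owned by defender $j$, and let $x=x(z)$ have multiplier $\tau$. It suffices to prove
\begin{equation}\label{e:load}
\sum_{k\in U}\max\{\alpha x_k,\xi\}\le1 .
\end{equation}
Indeed, \eqref{e:load} gives $\tau_j\le\tau$, and $\varphi$ is nondecreasing.

Let $z^0$ be the vector at the start of the phase, and let $x^0=x(z^0)$. At most $N$ counters increase in each round. Hence $z\ge z^0$ and
\[
\|x-x^0\|_2\le\|z-z^0\|_2\le(B-1)N\gamma\le\frac1{12NK}.
\]
The order of the arms by $z^0$ also sorts $x^0$.

\emph{Case 1: the last arm added to $U$ has position at least $N+2$.} Let $a$ be its value under $x^0$, so that $a\le N/(N+2)$. It was added to a part of minimum load, and that load was at most $(N-a)/N$. Therefore
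\[
x^0(U)\le1+\frac{N-1}Na\le1+\frac{N-1}{N+2}=2\theta-\frac{N-1}{(N+1)(N+2)}\le2\theta-\frac1{6N}.
\]
It follows that $x(U)\le2\theta-1/(12N)$. The left side of \eqref{e:load} is at most $1-\alpha/(12N)+K\xi$, which is at most $1$ because $\alpha\ge1/2$.

\emph{Case 2: $U$ consists of the arms in positions $N$ and $N+1$.} We claim that $x(U)\le2\theta$. This is clear unless $x_k>\theta$ for some $k\in U$. In that event $z_k-\tau>\theta+1$. Each arm $i$ in the first $N-1$ positions satisfies $z_i\ge z^0_i\ge z^0_k\ge z_k-1$. So $z_i-\tau>\theta$ and $x_i\ge\theta$. Thus $x(U)\le N-(N-1)\theta=2\theta$, as claimed. The left side of \eqref{e:load} is now at most $\max\{2\alpha\theta,\alpha+\xi\}$, which equals $1$ because $\alpha\le3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:split}]
In Musical Chairs, an unseated defender finds an arm free of other defenders with probability at least $1/K$ per round. So initialization fails with probability at most $1/T$, which costs at most $N$. Condition on its success.

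All sums below are over play rounds. Let $x_t$ be the current $x(z)$, and let $\zeta_t\in\{0,1\}^K$ be the increment of the counters. Given the past and $r_t$, the vector $\zeta_t$ has mean $\xi r_t$. Also $\|\zeta_t\|_2^2\le N$. By smoothness of $\Phi$ and $\Phi(0)\le0$, every $N$-set $S$ satisfies
\[
\gamma\sum_t\zeta_t(S)-N\le\Phi\Big(\gamma\sum_t\zeta_t\Big)\le\gamma\sum_t\langle\zeta_t,x_t\rangle+\frac{\gamma^2NT}2 .
\]
Each coordinate of $\sum_t(\xi r_t-\zeta_t)$ is a martingale with second moment at most $T$. Hence
\[
\E\max_S\sum_tr_t(S)\le\E\sum_t\langle r_t,x_t\rangle+\frac1\xi\Big(\frac N\gamma+\frac{\gamma NT}2+K\sqrt T\Big).
\]
The parts are disjoint, so Lemma~\ref{l:dominate} gives $\E G_T\ge\alpha\E\sum_t\langle r_t,x_t\rangle$. There are $O(K^2+K\log(KT)+(T/B+1)NK\log T)$ other rounds, and each adds at most $N$ to $\OPT_T$. Substituting $\gamma$, $\xi$ and $B$ proves the theorem.
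\end{proof}

\subsection{Analysis of \textsc{keyhop}}

\begin{proof}[Proof of Lemma~\ref{l:menu}]
Write $x=\sum_{i=1}^Ka_i\one_{S_i}$ as a mixture of $N$-sets, and let $\sigma=1-1/(2N)$. The integers $\bar m_i=\lfloor(ma_i-1)^+/\sigma\rfloor$ sum to at least $(m-K)/\sigma-K$, which is at least $m$ since $m=4NK$. Choose integers $0\le m_i\le\bar m_i$ with sum $m$, and put $y=\sum_i(m_i/m)\one_{S_i}$.

Whenever $m_i>0$ we have $a_i\ge\sigma m_i/m+1/m$. Summing over the sets that contain $k$ shows that $x_k\ge\sigma y_k+1/m$ if $y_k>0$. Hence $x'_k\ge\sigma y_k$, and this is trivial if $y_k=0$. Summing over the sets that omit $k$ gives $1-x'_k\ge\sigma(1-y_k)$ in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:swap}]
Drop the index $t$. Since $y_k\le\frac{2N}{2N-1}x_k$, we have $q_k\ge\frac N{2N-1}x_k\ge x_k/2$. Likewise $1-q_k=N(1-x_k)-(N-1)(1-y_k)\ge0$. The coordinates of $q$ sum to $N$, so $q\in\cP$.

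Fix $S$ and $S'$. The leader pulls each arm of $S\cap S'$ with probability $1/N$. She pulls each arm of $S'\setminus S$ with probability $|S\setminus S'|/(N|S'\setminus S|)=1/N$. Her arm is therefore uniform on $S'$, and its law is $q/N$. It is either $s_1$ or outside $S$, so all $N$ arms are distinct.

Each follower's arm has law $y/N$. Arm $k$ is thus used with probability $((N-1)y_k+q_k)/N=x_k$. It is used by a defender other than follower $j$ with probability $((N-2)y_k+q_k)/N\le1-1/N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:live}]
The vector $r_t$ is chosen before the shared randomness of round $t$ is used. In a live round, the test therefore selects an arm with $r_t(k)>0$ with conditional probability at least $1/K$.

\emph{Census.} The identifiers are distinct except with probability $N^2/T^2$. Assume that they are. While some list is unfrozen, its owner pulls $k$ in all other kinds of test. So no handshake advances, and everyone stays in test mode. A success in a census test therefore never deletes a true identifier.

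Whether a given unused identifier lies in $Q$ is independent of the past and of the successes in that round. It survives $\Lambda$ successes of a given defender with probability at most $(1-1/K)^\Lambda\le1/(KT^3)$. A union bound over defenders and identifiers gives $1/T$.

From now on consider the corrected run, in which the identifiers are distinct and every list is replaced by the true one when it freezes. In a live round, a given defender with an unfrozen list succeeds in a census test with probability at least
\[
\frac1{4K}\cdot\frac1K\Big(1-\frac1K\Big)^{N-1}\ge\frac1{4eK^2}.
\]
The census thus takes at most $4eK^2N\Lambda$ live rounds in expectation.

\emph{Correctness of the handshake.} While the leader is in test mode she blocks every go test, so all followers are in test mode too. A successful ack then proves that the follower knows all the bits. Hence the leader leaves test mode only after every bit has been recorded by every follower. Each bit is therefore recorded while she follows the data rule, and it is correct.

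\emph{Length of the handshake.} We count three stages: until all bits are recorded, then until all followers are marked, then until all followers are in play mode. Each stage has at most $NL$ items to complete, and different items need different tests.

In a live round, each outstanding item of the current stage is completed with probability at least $1/(8NLK)$. For the first two stages this follows from the law of the test. In the third stage we also need arm $k$ to be free of defenders in play mode. By Lemma~\ref{l:swap} this has probability at least $1/N$ given the test, and $1/(4N^2K)\ge1/(8NLK)$.

The expected number of live rounds spent with $u$ items outstanding is thus at most $8NLK/u$. The total is at most $24NLK(1+\ln(NL))=O(NK^2\log^2K)$. The end of the epoch can only shorten this count.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:learn}]
An update multiplies the weights of the sets containing $A_t$ by $e^{-a}$, where $a=\gamma\hat\ell_t(A_t)$. The conditional laws given $A_t\in S$ and given $A_t\notin S$ do not change. The probability of $A_t\in S$ decreases from $x_t(A_t)$ to at least $e^{-a}x_t(A_t)$. So the distribution moves by at most $ax_t(A_t)\le2N\gamma$ in total variation, which proves the first claim.

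Let $\ell_t(k)=1-\tilde r_t(k)$. The regret against $S$ equals
\[
\sum_t\langle\ell_t-\hat\ell_t,x_t\rangle+\sum_t\big(\langle\hat\ell_t,x_t\rangle-\hat\ell_t(S)\big)+\sum_t\big(\hat\ell_t(S)-\ell_t(S)\big).
\]
Each term of the first sum has conditional mean at most $\sum_k\gamma x_t(k)/p_t(k)\le2\gamma NK$.

The usual exponential-weights argument, with $e^{-a}\le1-a+a^2/2$, bounds the second sum for all $S$ by
\[
\frac{N\ln K}\gamma+\frac\gamma2\sum_tx_t(A_t)\hat\ell_t(A_t)^2 .
\]
Each summand here has conditional mean at most $\sum_kx_t(k)/p_t(k)\le2NK$.

For the third sum, fix $k$ and let $u=\gamma\ell_t(k)\one\{A_t=k\}/p_t(k)$. Then $\gamma\hat\ell_t(k)\le u/(1+u)\le\ln(1+u)$. So $e^{\gamma\hat\ell_t(k)}$ has conditional mean at most $1+\gamma\ell_t(k)$, and $\exp(\gamma\sum_t(\hat\ell_t(k)-\ell_t(k)))$ is a supermartingale. Summing over $k$ and applying Jensen's inequality gives $\E\max_k\sum_t(\hat\ell_t(k)-\ell_t(k))\le(\ln K)/\gamma$. The third sum is at most $N$ times this maximum. Adding the three bounds proves the lemma.
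\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:keyhop}]
First let the shared string be truly random. Passing to the corrected run changes $\E R_T$ by $O(N+N^3/T)$. Since $2N\gamma(B-1)\le1/m$, Lemmas~\ref{l:menu}, \ref{l:swap} and the first claim of Lemma~\ref{l:learn} show by induction that $x_t$ stays within reach of the menu throughout each epoch.

Let $P$ be the set of rounds in which the leader is in play mode. Let $D$ be the set of live rounds in which someone is in test mode. Membership in both sets is determined by the past and $r_t$.

For $t\in P$, obtain $\tilde r_t$ from $r_t$ by zeroing the arms pulled by defenders in test mode. This vector depends only on the past, $r_t$ and the test. Given these, the leader's arm has law $p_t$. Followers in play mode never collide with her, so she receives $\tilde r_t(A_t)$. Lemma~\ref{l:learn} therefore applies.

In a round outside $D$, either $r_t=0$ or everyone is in play mode. In the latter case $\tilde r_t=r_t$, and the conditional expected reward of the defenders is $\langle r_t,x_t\rangle$ by Lemma~\ref{l:swap}. Consequently
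\[
\OPT_T\le\max_S\sum_{t\in P}\tilde r_t(S)+N|D|,\qquad
\E G_T\ge\E\sum_{t\in P}\langle\tilde r_t,x_t\rangle-N\,\E|D| .
\]
There are at most $8N^2K\gamma T+1$ epochs. Lemmas~\ref{l:live} and~\ref{l:learn} give
\[
\E R_T=O\Big(\frac{N\log K}\gamma+\gamma TN^4K^3\log^2K+N^2K^3\log(KT)\Big),
\]
which is the claimed bound for large $T$.

If the environment is efficient, the whole interaction is a polynomial-size randomized circuit that takes the shared string as input. Let it accept with probability $(R_T+NT)/(2NT)$. Replacing the random string by the output of the generator in (F1) changes this probability negligibly. So $\E R_T$ changes by $o(1)$.
\end{proof}

\subsection{Analysis of \textsc{keyhop2}}

\begin{proof}[Proof of Theorem~\ref{t:keyhop2}]
Initialization and delivery cost $o(\sqrt T)$, including the contribution of a failed initialization.

(a) By Hoeffding's inequality, each pair obtains $\lambda$ bits except with probability $e^{-\lambda/2}$. In a trial without collision the environment sees one defender on each of arms $1$ and $2$, whichever of them the leader pulled. The pads are therefore independent and uniform given its view of the trials. So the key is independent of its whole view of the delivery, and Theorem~\ref{t:keyhop} applies to the remaining rounds.

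(b) Replace each follower's pad by the leader's copy. This changes the interaction with negligible probability. An unpredictable bit is indistinguishable from a uniform bit given the transcript. So we may replace the $(N-1)\lambda$ pad bits one at a time by independent uniform bits. The rest of the interaction is efficient, so each replacement changes $\E R_T$ negligibly. The key is now independent of the environment's view of the delivery. By (F1), Theorem~\ref{t:keyhop} applies.
\end{proof}

\subsection{Proofs of Lower Bounds}\label{a:lower}

\begin{proof}[Proof of Lemma~\ref{l:tilt}]
The $n$ good arms pay $N$ in total in each round. Averaging over their $N$-subsets gives
\[
\OPT_T\ge\frac{N^2}nT=\Big(N-1+\frac1n\Big)T .
\]
Condition on the past, the guess and the defenders' pulls in round $t$. In a wasteful round the defenders earn at most $N-1$. Their shortfall from $N-1+1/n$ is then at least
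\[
\frac1n=\frac\varepsilon N\Big(1-\frac1n\Big)+\frac{1-\varepsilon}n .
\]
In a clean round they earn $N-1+\one\{J_t=V_t\}$. Their expected shortfall is then
\[
\frac1n-\frac{1-\varepsilon}n-\frac\varepsilon N\one\{g_t\ne V_t\}=\frac\varepsilon N\Big(\one\{g_t=V_t\}-\frac1n\Big).
\]
Summing over $t$ gives \eqref{e:score}.

The density of $\Prob_\varepsilon$ with respect to $\Prob_0$ is a product over rounds. The factor for round $t$ is $1-\varepsilon$ if $J_t=g_t$, and $1+\varepsilon/N$ otherwise. Under $\Prob_0$ its conditional second moment is $1+\varepsilon^2/N\le e^{\varepsilon^2/2}$. The Cauchy--Schwarz inequality gives \eqref{e:change}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:entropy}]
Let $O_t$ indicate that some defender pulls $J_t$. The attacker's view of round $t$ is $Z_t=(J_t,O_t)$. All probabilities are under $\Prob_\varepsilon$.

\emph{Step 1: the scoring probability.} Given $Z_{<t}$, let $u$ be the probability that round $t$ is wasteful. Let $v_t(k)$ be the probability that it is clean with $V_t=k$, and let $v_t^*=\min_{k\in[n]}v_t(k)$. The guesser scores with probability at least $u+\sum_kv_t(k)^2$. By Cauchy--Schwarz, applied to all $n$ terms and to the largest $N$ terms, this is at least each of
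\begin{equation}\label{e:two}
u+\frac{(1-u)^2}n\ge\frac1n\qquad\text{and}\qquad u+\frac{(1-u-v_t^*)^2}N\ge\frac{1-2v_t^*}N .
\end{equation}
The first bound and \eqref{e:score} give $\E R_T\ge w/(2n)$. We may therefore assume $w\le c_0T$ and $\kappa\le c_0T$, for a small constant $c_0=c_0(K)$ chosen below. We will show that $v_t^*$ is then small on average.

\emph{Step 2: a record that makes the defenders independent.} Let $W_0$ be the key. We define $W_1,W_2,\dots$ inductively and write $\cF_t=(W_0,\dots,W_{t-1},Z_{<t})$. We maintain two properties. Given $\cF_t$, the private coins of the defenders are independent. Each defender's past feedback is a function of $\cF_t$ and her own coins.

Let $p_j$ be the law of $\pi^j(t)$ given $\cF_t$. The \emph{owner} of a good arm $k$ is the first defender who maximizes $p_j(k)$. Call round $t$ \emph{regular} if every defender pulls a good arm that she owns. Let $W_t$ be a fixed symbol if the round is regular, and the full profile $\pi(t)$ otherwise.

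Given $\cF_t$, the arm $J_t$ is independent of the defenders' coins. Given also $J_t$, each value of $(W_t,O_t)$ is a conjunction of conditions on single defenders. This is clear if $W_t$ is a full profile. If the round is regular, it holds because $O_t$ only says whether the owner of $J_t$ pulled it. Moreover, in a regular round no defenders collide, so each one's feedback is determined by her own arm and $J_t$. Both properties are thus preserved.

\emph{Step 3: the record has little entropy.} Let $u_t$ and $\rho_t$ be the probabilities, given $\cF_t$, that the round is wasteful and that it is irregular. If $j$ does not own the good arm $k$ and $i$ does, then $p_j(k)^2\le p_j(k)p_i(k)\le u_t$. Hence $\rho_t\le u_t+Nn\sqrt{u_t}\le n^2\sqrt{u_t}$, and
\[
\rho:=\frac1T\sum_t\E\rho_t\le n^2\sqrt{c_0}.
\]
Let $H_2$ be the binary entropy function. By concavity,
\[
\sum_{t=0}^TH(W_t)\le\Gamma T,\qquad\text{where }\ \Gamma=c_0+H_2(\rho)+\rho N\ln K .
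\]

\emph{Step 4: the attacker learns what the record predicts.} Let $a_t(k)$ and $b_t(k)$ be the probabilities that no defender pulls the good arm $k$, given $Z_{<t}$ and given $\cF_t$ respectively. Given $Z_{<t}$, the arm $J_t$ is independent of $W_{<t}$ and of the defenders' pulls. It takes each value with probability at least $1/(2n)$. Pinsker's inequality therefore gives
\[
H(Z_t\mid Z_{<t})-H(Z_t\mid\cF_t)=I(W_{<t};O_t\mid Z_{<t},J_t)\ge\frac1n\,\E\|a_t-b_t\|_2^2 .
\]
By the chain rule,
\[
\sum_tH(Z_t\mid Z_{<t})=H(Z_1,\dots,Z_T)\le H(\cF_{T+1})\le\sum_tH(Z_t\mid\cF_t)+\sum_{t=0}^TH(W_t).
\]
Together these yield $\sum_t\E\|a_t-b_t\|_2^2\le n\Gamma T$.

\emph{Step 5: conclusion.} If a regular round is possible, every defender owns a good arm. As there are $N+1$ good arms and $N\ge2$, some defender then owns exactly one. That arm $k$ is occupied whenever the round is regular, so $b_t(k)\le\rho_t$. If no regular round is possible, then $\rho_t=1$ and the same bound holds for any $k$. In both cases $v_t^*\le a_t(k)\le\rho_t+\|a_t-b_t\|_2$. Hence
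\[
\frac1T\sum_t\E v_t^*\le\rho+\sqrt{n\Gamma}\le\frac1{4n},
\]
provided that $c_0$ is small enough. The second bound in \eqref{e:two} gives $s/T\ge1/n+1/(2nN)$. By \eqref{e:score}, $\E R_T\ge\varepsilon T/(2nN^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:labels}]
We build a two-party protocol from the algorithm, and then turn an eavesdropper for it into the labelling. Pairing two runs is a form of the advantage distillation of \citet{maurer}.

\emph{Step 1: the protocol.} Alice publishes a uniform pair $(j,k)\in[N]\times[n]$. In a \emph{run}, Alice simulates defender $j$ and Bob simulates the other defenders. They can do so with independent coins because there is no key. Alice publishes a uniform $t\in[T]$. They simulate the rounds before $t$ against the uniform attacker, whose arms Alice draws, and they publish all pulls. These pulls determine all feedback.

Let $\sigma$ be the published record, including $t$. Alice privately computes the indicator $X$ that defender $j$ pulls $k$ in round $t$. Bob computes the indicator $Y$ that some other defender does. The event $X=Y=1$ makes the round wasteful, so it has probability at most $w/T=O(T^{-1/3})$.

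The parties make two independent runs $(\sigma,X,Y)$ and $(\sigma',X',Y')$ with the same $(j,k)$. Alice announces whether $X\ne X'$, and Bob announces whether $Y\ne Y'$. If both say yes, Alice outputs $X$ and Bob outputs $Y'$. Otherwise both output $0$. The outputs differ only if $X=Y=1$ or $X'=Y'=1$, which has probability $O(T^{-1/3})$.

\emph{Step 2: an eavesdropper.} Let $\delta=T^{-1/6}$. Suppose that every efficient predictor of Alice's output errs with probability at least $\delta$ for all large $T$. Take the XOR of $\lceil T^{1/4}\rceil$ independent executions. By (F3), the result can be predicted with only negligible advantage. The parties still agree with probability $1-O(T^{-1/12})$. Now let Alice send a fresh uniform bit $T$ times, each time padded with an independent such XOR, and let Bob decode by majority. By Hoeffding's inequality and a hybrid argument, this is key agreement, contrary to the hypothesis.

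So some efficient predictor $A$ errs with probability at most $\delta$ for infinitely many $T$. Fix such a $T$. By fixing its coins we may take $A$ to be deterministic.

\emph{Step 3: a classifier for each $(j,k)$.} Given $(j,k)$, the error of $A$ is at most $Nn\delta$. Write $A(\sigma,\sigma')$ for its prediction when both parties say yes. Let $\mu_1$ and $\mu_0$ be the probabilities of $(X,Y)=(1,0)$ and $(X,Y)=(0,1)$. Let $D_1$ and $D_0$ be the corresponding conditional laws of $\sigma$.

Say that $\sigma$ \emph{beats} $\sigma'$ if $A(\sigma,\sigma')=1$ and $A(\sigma',\sigma)=0$. Two records cannot beat each other. Adding the errors of $A$ on the two possible orders gives
\begin{equation}\label{e:beats}
\mu_1\mu_0\ \Prob_{\sigma\sim D_1,\,\sigma'\sim D_0}(\sigma\text{ does not beat }\sigma')\le Nn\delta .
\end{equation}

Draw $\nu=\lfloor\mu_0/\sqrt\delta\rfloor$ independent samples from $D_0$. Put $F_{jk}(\sigma)=1$ if $\sigma$ beats all of them, and $F_{jk}(\sigma)=0$ otherwise. By \eqref{e:beats} and a union bound,
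\[
\Prob(X=1,\ Y=0,\ F_{jk}(\sigma)=0)\le Nn\sqrt\delta .
\]
This probability is zero if $\nu=0$ or $\mu_1=0$. Among $\nu+1$ independent samples from $D_0$, at most one beats all the others. By exchangeability,
\[
\Prob(X=0,\ Y=1,\ F_{jk}(\sigma)=1)\le\frac{\mu_0}{\nu+1}\le\sqrt\delta .
\]
Say that $F_{jk}$ \emph{errs} if one of these two events occurs. By averaging, we can fix the samples so that it errs with probability at most $(Nn+1)\sqrt\delta$. With the samples hardwired, $F_{jk}$ is a polynomial-size circuit.

\emph{Step 4: the labelling.} Evaluate all classifiers on the record before round $t$. Let $h_t(k)$ be the first $j$ with $F_{jk}=1$, or $1$ if there is none. Suppose that the round is clean and no classifier errs. If defender $j$ is on arm $k$, then $F_{jk}=1$ and $F_{ik}=0$ for all $i\ne j$, so $h_t(k)=j$. Since $t$ was uniform, the expected number of rounds in which some classifier errs is at most $T\cdot Nn(Nn+1)\sqrt\delta\le n^4T^{11/12}$.
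\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
(a) Given $Z_{<t}$, the key and the defenders' coins are uniform among the strings consistent with $Z_{<t}$. So the conditional law of $V_t$, and hence the posterior guesser, does not depend on $\varepsilon$.

Under $\Prob_0$, with $t$ uniform, the pair $(V_t,(t,Z_{<t}))$ is efficiently samplable. By (F2) with $d=4$, there is an efficient guesser that matches the posterior guesser to within expected total variation $T^{-4}$, averaged over $t$, for infinitely many $T$. Couple the two guesses maximally in each round given $Z_{<t}$, and let the posterior guess drive the attack. Let $\mathcal E$ be the event that the guesses ever differ. Then $\Prob_0(\mathcal E)\le T^{-3}$.

Take $\varepsilon=\sqrt{(\ln T)/T}$. By \eqref{e:change}, $\Prob_\varepsilon(\mathcal E)\le T^{-5/4}$. The attack driven by the efficient guesser can be coupled to coincide with this one until the guesses first differ. The two expected regrets therefore differ by at most $2NT\cdot T^{-5/4}=o(1)$. Lemma~\ref{l:entropy} completes the proof.

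(b) If the uniform attacker causes expected regret above $T^{2/3}$ for infinitely many $T$, we are done. Otherwise \eqref{e:score} with $\varepsilon=0$ gives $w=O(T^{2/3})$ under $\Prob_0$, and Lemma~\ref{l:labels} applies. Consider the infinitely many $T$ that it provides.

If $h_t$ takes all $N$ values, exactly two good arms share a label, and the guesser picks one of them uniformly. Otherwise it picks arm $1$. In a clean round with correct labels, the occupied arms have distinct labels. So $V_t$ is one of these two arms, and the guesser scores with probability $1/2$. In a wasteful round it always scores.

Let $b$ be the number of clean rounds with an incorrect label. By Markov's inequality, $\Prob_0(b>T/12)\le12n^4T^{-1/12}$. Take $\varepsilon=\sqrt{(\ln T)/(12T)}$. By \eqref{e:change},
\[
\Prob_\varepsilon(b>T/12)=O\big(T^{1/48}\,T^{-1/24}\big)=o(1).
\]
Hence $s\ge(T-\E_\varepsilon b)/2\ge(11/24-o(1))T$. Since $1/n\le1/3$, inequality \eqref{e:score} gives
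\[
\E_\varepsilon R_T\ge\Big(\frac18-o(1)\Big)\frac{\varepsilon T}N=\Omega\big(\sqrt{T\log T}\big).\qedhere
\]
\end{proof}

\end{document}
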